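\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,cite}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\newtheorem{alg}[equation]{Algorithm}
\newcommand{\R}{{\bf R}}
\newcommand{\Rn}{{\bf R}^n}
\newcommand{\Sn}{{\bf S}^n}
\newcommand{\tr}{\operatorname{trace}}

\begin{document}
\title{Critical growth exponents for linesearch-free BFGS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a unit step fails to decrease the objective, the linesearch-free BFGS
method updates its matrix and tries again from the same point. We ask how fast
a smooth convex function on $\Rn$ may grow at infinity if this process is always
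to find descent. The answer is $\|z\|^{2(n-1)/(n-2)}$, with no restriction in the
plane. For strongly convex functions no restriction is needed up to dimension
four, but in dimension five the method can reject every step. Both facts follow
from an exact criterion involving the roots of a trinomial. For strongly convex
functions of quadratic growth, we also prove that the whole method converges
globally and, given a Lipschitz Hessian, superlinearly.
\end{abstract}

\section{Introduction}
Suppose we wish to minimize a finite convex function $f \colon \Rn \to \R$ by the
BFGS quasi-Newton method. Powell's classical theorem \cite{powell} guarantees that
the function values converge to the minimum, provided that $f$ is
${\mathcal C}^2$-smooth with bounded level sets and the steps satisfy the Wolfe line
search conditions. The behavior of $f$ outside the initial level set plays no role.

Guo and Lewis \cite{guo-lewis} studied a simpler scheme, which they called
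{\em linesearch-free BFGS}. It always tries the unit step, always updates the
matrix, and moves only if the objective decreases. It worked well in their
experiments, even on nonsmooth functions, and they proved that it converges on
strictly convex quadratics. The first obstacle to a more general theory is that
the method might reject its steps forever. They asked when this can be ruled out,
and ruled it out for smooth strictly convex functions that are either univariate
or quadratic.

Recent global analyses of BFGS do not cover this scheme, because they control the
step length, either by a line search \cite{rodomanov,jin,ding} or by a formula
involving the Hessian \cite{gao-goldfarb,yu}. Nor do the known counterexamples,
which depend on nonconvexity \cite{dai,mascarenhas} or, as in the recent work of
Xie \cite{xie}, on kinks. What distinguishes the linesearch-free method is that it
learns from rejected points, and these can lie arbitrarily far away. This suggests
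a question with no counterpart in Powell's setting: {\em does success depend on how
fast $f$ grows at infinity?}

It does, and we determine exactly how. Consider ${\mathcal C}^2$-smooth functions
satisfying $f(z) = O(\|z\|^p)$ for large $z$. When $p$ is below the critical
exponent in the following table, every sequence of rejections is finite. When $p$
is above it, there is a ${\mathcal C}^\infty$-smooth function in the class,
satisfying the hypotheses of Powell's theorem, on which the method never leaves
its nonoptimal starting point.
\[
\begin{array}{l|ccccccc}
\mbox{dimension } n & 2 & 3 & 4 & 5 & 6 & 10 & \to\infty \\ \hline
\mbox{convex} & \mbox{none} & 4 & 3 & 8/3 & 5/2 & 9/4 & 2 \\
\mbox{strongly convex} & \mbox{none} & \mbox{none} & \mbox{none}
 & 30.58 & 14.14 & 7.08 & 4
\end{array}
\]
Here ``none'' means that descent occurs however fast $f$ grows, and the decimals are
rounded from formula (\ref{pn}). At the critical exponent itself, descent is
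guaranteed in the first row but not in the second.

Our positive results build on the trace and determinant technique of Powell
\cite{powell} and of Byrd and Nocedal \cite{byrd-nocedal}, but must do without their
uniform bound on the observed curvature. For the negative results, as in
\cite{dai,mascarenhas}, we first write down a run and then fit a function to it.

\section{BFGS updating at a fixed point}
Fix a point $x$ where the convex function $f$ is differentiable, with gradient
$g \ne 0$. The function may be nonsmooth elsewhere. Let $\Sn_{++}$ denote the
positive-definite symmetric $n$-by-$n$ matrices. The following procedure, from
\cite[Sections 4 and 5]{guo-lewis}, describes a sequence of rejected steps.

\begin{alg}[BFGS updating at $x$] \label{updating}
\mbox{}
\begin{algorithmic}
\STATE Choose $H \in \Sn_{++}$;
\WHILE{$f(x - Hg) \ge f(x)$}
\STATE $s = -Hg$; choose $g_+ \in \partial f(x+s)$; $y = g_+ - g$;
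\STATE $V = I - \frac{sy^T}{s^Ty}$; $H = VHV^T + \frac{ss^T}{s^Ty}$;
\ENDWHILE
\end{algorithmic}
\end{alg}

\noindent
We say that BFGS updating {\em terminates} at $x$ if it stops for every initial
matrix and every choice of the subgradients.

\begin{defn}
The function $f$ has {\em growth at most $p$} if
$\limsup f(z)/\|z\|^p < \infty$, and {\em growth at least $q$} if
$\liminf f(z)/\|z\|^q > 0$, in each case as $\|z\| \to \infty$. By convention, every
function has growth at most $\infty$.
\end{defn}

\noindent
We always take $2 \le p \le \infty$ and $1 \le q < \infty$, and we write
\[
\theta = 1 - \frac{2}{p} \in [0,1], \qquad m = n-1.
\]

In Sections \ref{bounded}--\ref{below} we study a run that never stops, normalized so
that $x=0$ and $f(0)=0$. At iteration $k=0,1,2,\ldots$ we have a matrix
$H_k = B_k^{-1}$, a trial step $s_k = -H_kg$, a subgradient $g_k \in \partial f(s_k)$,
and a difference $y_k = g_k - g$. Define
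\[
\tau_k = -g^Ts_k = g^TH_kg, \qquad \sigma_k = s_k^Ty_k, \qquad
\beta_k = 1 - \frac{\tau_k}{\sigma_k}.
\]
Convexity and the rejection of the step give
\begin{equation} \label{rejected}
\beta_k\sigma_k = \sigma_k - \tau_k = g_k^Ts_k \ge f(s_k) \ge 0.
\end{equation}
Hence $\sigma_k \ge \tau_k > 0$, so the update is well defined and positive definite,
and $0 \le \beta_k < 1$. We use two standard identities for the BFGS update
\cite[Chapter 6]{nocedal-wright}:
\begin{equation} \label{update}
B_{k+1} = B_k - \frac{gg^T}{\tau_k} + \frac{y_ky_k^T}{\sigma_k},
\qquad
\frac{\det B_{k+1}}{\det B_k} = \frac{\sigma_k}{\tau_k}.
\end{equation}
The letter $C$ denotes positive constants, not always the same, that may depend on
$f$ and $H_0$ but not on $k$.

Since $\sigma_k/\tau_k = (1-\beta_k)^{-1} \ge e^{\beta_k}$, a rejection never increases
$\det H_k$. It may nonetheless increase the largest eigenvalue of $H_k$, and with it
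the length of the next trial step. Two questions arise.
\begin{itemize}
\item Can the trial steps stay bounded without ever producing descent?
\item For which growth rates can they escape to infinity?
\end{itemize}

\section{Bounded trial steps} \label{bounded}
The first question is the easier. We start by bounding the trace of the term added
in the update (\ref{update}).

\begin{lem} \label{curvature}
If $f$ has growth at most $p$, then
\begin{equation} \label{trace}
\tr B_{k+1} ~\le~ \tr B_k - \frac{3\|g\|^2}{4\tau_k} + C\beta_k\sigma_k^\theta .
\end{equation}
If furthermore $f(z) = g^Tz + O(\|z\|^2)$ as $z \to 0$, then
\begin{equation} \label{smooth-bound}
\frac{\|y_k\|^2}{\sigma_k} ~\le~ C\beta_k(1+\sigma_k)^\theta .
\end{equation}
\end{lem}

\begin{proof}
Let $a = g_k^Ts_k = \beta_k\sigma_k$ and
$\omega(t) = \max\{ f(z) - g^Tz : \|z\| \le t \}$. Since $f(s_k) \ge 0$, the subgradient
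inequality gives $f(z) \ge g_k^Tz - a$ for all $z$. Hence
\[
t\|y_k\| \le a + \omega(t) \quad \mbox{for all } t>0.
\]
Fix a threshold $a_0>0$. If $a \ge a_0$, take $t = a^{1/p}$ (so $t=1$ when $p=\infty$).
The growth assumption gives $\omega(t) \le Ca$, with $C$ depending on $a_0$. Thus
$\|y_k\| \le Ca^{1-1/p}$, and
\[
\frac{\|y_k\|^2}{\sigma_k} \le \frac{Ca^{1+\theta}}{\sigma_k} \le C\beta_k\sigma_k^\theta .
\]
Both claims therefore hold when $a \ge a_0$, and it remains to choose $a_0$ suitably.

For the first claim, differentiability supplies $t_0>0$ with
$\omega(t_0) \le t_0\|g\|/4$. Set $a_0 = t_0\|g\|/4$. If $a<a_0$, then
$\|y_k\| \le \|g\|/2$, so $\|y_k\|^2/\sigma_k \le \|g\|^2/(4\tau_k)$, and (\ref{trace})
follows. For the second claim, set $a_0=1$ and note that $\omega(t) \le Ct^2$ for
$t \le 1$. If $a<1$, then letting $t \downarrow \sqrt a$ shows
$\|y_k\|^2 \le Ca = C\beta_k\sigma_k$.
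\end{proof}

The next result needs no growth assumption.

\begin{prop} \label{unbounded}
If a run of Algorithm \ref{updating} never stops, then its trial steps $s_k$, and
hence its matrices $H_k$, are unbounded.
\end{prop}

\begin{proof}
Suppose the steps are bounded. Then so are the subgradients $g_k$, and hence the
numbers $\sigma_k$ and $\tau_k$. Write $T_k = \tr B_k$. Summing (\ref{trace}), with
$p=\infty$, gives
\[
T_k + \frac{3\|g\|^2}{4}\sum_{j<k}\frac{1}{\tau_j}
~\le~ T_0 + C\sum_{j<k}\beta_j
~\le~ T_0 + C\log\frac{\det B_k}{\det B_0}
~\le~ T_0 + C\log\frac{T_k^n}{\det B_0}.
\]
The function $Cn\log T - T$ is bounded above for $T>0$, so $\sum_j 1/\tau_j$
converges. This is impossible, because the numbers $\tau_j$ are bounded.
\end{proof}

\section{A critical exponent}
To prove termination, it now suffices to bound $H_k$. Denote the eigenvalues of a
matrix $B \in \Sn_{++}$ by $\lambda_1(B) \ge \cdots \ge \lambda_n(B)$. Then the spectral
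norm of $H_k$ is
\begin{equation} \label{norm}
\|H_k\| ~=~ \frac{\lambda_1(B_k)\cdots\lambda_m(B_k)}{\det B_k}.
\end{equation}
A large value of $\sigma_k$ contributes a factor $\sigma_k$ to the denominator, and adds
at most $C\sigma_k^\theta$ to each of the $m$ factors in the numerator. The two effects
balance when $m\theta = 1$.

\begin{thm} \label{convex}
Suppose $f \colon \Rn \to \R$ is convex, and either $n \le 2$ or $f$ has growth at most
\[
\frac{2(n-1)}{n-2}.
\]
Then BFGS updating terminates at every point where $f$ is differentiable with
nonzero gradient.
\end{thm}

\begin{proof}
Consider a run that never stops. We show that $H_k$ is bounded, contradicting
Proposition \ref{unbounded}. The determinants $D_k = \det B_k$ are nondecreasing, which
settles the case $n=1$. For $n \ge 2$, inequality (\ref{trace}) holds with
$\theta = 1/m$. Define
\[
R_k = \frac{\tr B_k}{D_k^\theta}.
\]
By (\ref{norm}) we have $\|H_k\| \le R_k^m$, and hence $\tau_k^\theta \le CR_k$. Divide
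(\ref{trace}) by $D_{k+1}^\theta$ and use the identity
$\sigma_k/D_{k+1} = \tau_k/D_k$ to obtain
\[
R_{k+1} ~\le~ R_k + C\beta_k\frac{\tau_k^\theta}{D_k^\theta}
~\le~ R_k\big(1 + C\beta_kD_k^{-\theta}\big).
\]
On the other hand, since $0 < \theta \le 1$,
\[
D_k^{-\theta} - D_{k+1}^{-\theta} ~=~ \big(1-(1-\beta_k)^\theta\big)D_k^{-\theta}
~\ge~ \theta\beta_kD_k^{-\theta}.
\]
Thus $\sum_k \beta_kD_k^{-\theta}$ converges, so $R_k$ is bounded, and so is $H_k$.
\end{proof}

In particular, the theorem applies in all dimensions to convex functions of at most
quadratic growth. These include all maxima of finitely many convex quadratics, such
as the motivating example of \cite{guo-lewis}.

\section{Growth from below and strong convexity} \label{below}
If $f$ has growth at least $q>1$, then a large value of $\tau_k$ forces a large increase
in the determinant, and we can tolerate a larger exponent $p$. For $n \ge 2$, the
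tradeoff is governed by the trinomial
\[
P(r) ~=~ r^n - \Big(2-\frac{2q}{p}\Big)r^{n-1} + q\Big(1-\frac{2}{p}\Big),
\]
which we usually meet in the form
\begin{equation} \label{trinomial}
r^{-m}P(r) ~=~ (r-1) + (q-1) - q\theta(1-r^{-m}).
\end{equation}
A root $r>1$ will correspond to a run with $\tau_{k+1} = \tau_k^r$. The following tool
shows that irregular runs can do no better than these regular ones.

\begin{lem} \label{sequence}
Consider numbers $t_k \ge 0$ whose partial sums $S_k = \sum_{j<k}t_j$ tend to infinity.
For $k \ge m$, let $M_k$ be the sum of the $m$ largest of $t_0,\ldots,t_{k-1}$. Suppose
that, for constants $a,b \ge 0$,
\[
t_k \le C + aM_k - bS_k \quad \mbox{whenever $k \ge m$ and $t_k>0$.}
\]
Then some number $r \in [1,1+a]$ satisfies $(r-1) + b \le a(1-r^{-m})$.
\end{lem}

\begin{proof}
Let $r = \limsup S_{k+1}/S_k$. Since $M_k \le S_k$, we have $1 \le r \le 1+a$. Fix
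$\bar r>r$, and choose $i$ so that $S_i>0$ and $S_{j+1} \le \bar rS_j$ for all $j \ge i$.

Given a large index $k$, let $J$ be the set of $m$ indices defining $M_k$. For
$i \le j \le k$, let $S_j'$ be the sum $S_j$ with the terms $t_l$ omitted for those
$l \in J$ satisfying $l \ge i$. The ratio $S'_j/S_j$ equals $1$ when $j=i$. In passing
from $j$ to $j+1$, it does not decrease if $j \notin J$, and it is multiplied by
$S_j/S_{j+1} \ge 1/\bar r$ if $j \in J$. Hence $S_k' \ge \bar r^{-m}S_k$, and so
\[
M_k ~\le~ S_i + S_k - S_k' ~\le~ S_i + (1-\bar r^{-m})S_k.
\]
Letting $k \to \infty$ and then $\bar r \downarrow r$ shows
$\limsup M_k/S_k \le 1-r^{-m}$. Finally, $r-1$ is the upper limit of $t_k/S_k$ along the
infinitely many indices with $t_k>0$. Dividing the assumed inequality by $S_k$ gives
the result.
\end{proof}

We call $x$ a {\em second-order point} of $f$ if
$f(x+z) = f(x) + \nabla f(x)^Tz + O(\|z\|^2)$ as $z \to 0$. Every point qualifies when $f$
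is ${\mathcal C}^2$-smooth, and by Alexandrov's theorem almost every point qualifies for
any convex $f$.

\begin{thm} \label{two-sided}
Suppose $n \ge 2$, and the convex function $f \colon \Rn \to \R$ has growth at least
$q>1$ and at most $p \in [2,\infty]$. If $P$ has no real root larger than $1$, then BFGS
updating terminates at every noncritical second-order point.
\end{thm}

\begin{proof}
Given a run that never stops, we find a root. Fix $\hat q \in (1,q)$. By
(\ref{rejected}) we have $\sigma_k \ge f(s_k)$, and also $\|s_k\| \ge \tau_k/\|g\|$. Hence
there is a constant $K>1$ such that $\sigma_k \ge e\tau_k^{\hat q}$ whenever
$\tau_k \ge K$. Define $t_k = \log\tau_k$ if $\tau_k \ge K$, and $t_k=0$ otherwise. In
either case,
\begin{equation} \label{gain}
\frac{\tau_k}{\sigma_k} \le \exp\big(-\beta_k - (\hat q-1)t_k\big)
\qquad \mbox{and} \qquad 1+\tau_k \le (1+K)e^{t_k}.
\end{equation}
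Define $S_k$ and $M_k$ as in Lemma \ref{sequence}, and let $N_k = \sum_{j<k}\beta_j$.

For $k \ge m$, list the indices below $k$ as $j_1,j_2,\ldots$ so that
$\sigma_{j_1} \ge \sigma_{j_2} \ge \cdots$, and let $J = \{j_1,\ldots,j_m\}$. Consider
$1 \le i \le m$, and a unit vector $z$ orthogonal to $y_{j_1},\ldots,y_{j_{i-1}}$. By
(\ref{update}) and (\ref{smooth-bound}),
\[
z^TB_kz ~\le~ \|B_0\| + \sum_{j<k}\frac{(y_j^Tz)^2}{\sigma_j}
~\le~ C(1+N_k)(1+\sigma_{j_i})^\theta .
\]
By the Courant--Fischer theorem, $\lambda_i(B_k)$ satisfies the same bound. Equation
(\ref{norm}) now gives
\[
\|H_k\| ~\le~ C(1+N_k)^m
\prod_{j \in J}\Big((1+\sigma_j)^\theta\frac{\tau_j}{\sigma_j}\Big)
\prod_{j<k,~ j \notin J}\frac{\tau_j}{\sigma_j}.
\]
We bound the factors in the second product directly by (\ref{gain}). Those in the
first satisfy
\[
(1+\sigma_j)^\theta\frac{\tau_j}{\sigma_j}
~\le~ (1+\tau_j)^\theta\Big(\frac{\tau_j}{\sigma_j}\Big)^{1-\theta}
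~\le~ C\exp\big(\hat q\theta t_j - (\hat q-1)t_j\big).
\]
The numbers $\beta_j$ arising from the second product sum to at least $N_k-m$, and
$(1+N)^me^{-N}$ is bounded for $N \ge 0$. Since $\sum_{j \in J}t_j \le M_k$, we deduce
\[
\log\|H_k\| ~\le~ C + \hat q\theta M_k - (\hat q-1)S_k .
\]

Proposition \ref{unbounded} therefore forces $S_k \to \infty$. Whenever $t_k>0$, we have
$t_k = \log\tau_k \le C + \log\|H_k\|$, so Lemma \ref{sequence} provides $r \in [1,1+q]$
with
\[
(r-1) + (\hat q-1) \le \hat q\theta(1-r^{-m}).
\]
Letting $\hat q \uparrow q$, we obtain by compactness some $r \ge 1$ with $P(r) \le 0$.
Since $P(1) = q-1 > 0$, the trinomial has a root larger than $1$.
\end{proof}

Strongly convex functions have growth at least $q=2$, and in that case
\[
P(r) = r^n - 2\theta(r^{n-1}-1).
\]
Over $r>1$, the ratio $r^n/(r^{n-1}-1)$ is least when $r^{n-1}=n$. Hence $P$ has a root
larger than $1$ exactly when $\theta \ge \theta_n$, where
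\[
\theta_n = \frac{n^{n/(n-1)}}{2(n-1)} = \min_{r>1}\frac{r}{2(1-r^{1-n})}.
\]
These numbers decrease to $\frac12$. We have $\theta_4>1$ because $4^4>6^3$, and
$\theta_5<1$ because $5^5<8^4$. For $n \ge 5$, the condition $\theta \ge \theta_n$ reads
$p \ge p_n$, where
\begin{equation} \label{pn}
p_n ~=~ \frac{4(n-1)}{2(n-1) - n^{n/(n-1)}}.
\end{equation}
This calculation gives the following consequence of Theorems \ref{convex} and
\ref{two-sided}.

\begin{cor} \label{strong}
Suppose $f \colon \Rn \to \R$ is strongly convex, and either $n \le 4$ or $f$ has growth
at most $p$ for some $p<p_n$. Then BFGS updating terminates at every noncritical
second-order point.
\end{cor}

\section{Updating without descent}
We next show that none of these exponents can be improved. Fix $n \ge 2$, $q>1$ and a
finite $p \ge 2$, and suppose that $P$ has a root $r>1$. Then
$1 < r = 2 - 2q/p - q\theta r^{-m}$, so $p>2q$ and $\theta>0$.

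Our trial steps will run to infinity along the direction $-g$, drifting slightly
sideways in each of the other $m$ coordinate directions in turn. Each step meets a
steep slope in the direction whose curvature estimate is the oldest, and the update
responds with a much longer step.

Choose a large number $\tau_0$. For integers $k \ge -m$, define
\[
\tau_k = \tau_0^{\,r^k}, \qquad \sigma_k = \tau_k^q, \qquad \rho_k = \sigma_k^{1/p},
\]
and for $k \ge 0$ define
\[
w_k = \sigma_{k-m}^\theta, \qquad
\zeta_k = \sqrt{\sigma_k(w_{k+m}-w_k)}, \qquad
\delta_k = \frac{\zeta_k}{\tau_kw_{k+m}}, \qquad
\nu_k = \sum_{i \ge 0}\delta_{k+im}.
\]
By (\ref{trinomial}), the equation $P(r)=0$ says
$\sigma_kw_k/(\tau_k^2w_{k+m}) = 1/\tau_{k+1}$. Therefore
\begin{equation} \label{root}
\frac{\zeta_k\delta_k}{\tau_k} ~=~ w_{k+m}\delta_k^2
~=~ \frac{\sigma_k}{\tau_k^2}\Big(1-\frac{w_k}{w_{k+m}}\Big)
~=~ \frac{\sigma_k}{\tau_k^2} - \frac{1}{\tau_{k+1}}.
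\end{equation}
In this section $o(1)$ denotes a quantity tending to zero as $\tau_0 \to \infty$,
uniformly in all indices. The ratios $\tau_k/\tau_{k+1}$, $\rho_k/\tau_k$ and
$\tau_k/\sigma_k$ are negative powers of $\tau_k$, so each is $o(1)$. Since
$w_{k+m} = \sigma_k/\rho_k^2$, we obtain in turn
\begin{equation} \label{sizes}
\zeta_k = (1+o(1))\frac{\sigma_k}{\rho_k}, \qquad
\delta_k = (1+o(1))\frac{\rho_k}{\tau_k}, \qquad
\nu_k = (1+o(1))\frac{\rho_k}{\tau_k}.
\end{equation}
In particular, for large $\tau_0$ the numbers $\nu_k$ are finite and decreasing.

Label the standard basis of $\Rn$ as $e_0,e_1,\ldots,e_m$, and let $[k]$ be the element of
$\{1,\ldots,m\}$ congruent to $k$ modulo $m$. Set $g=-e_0$ and
$b_k = e_{[k]} - \nu_ke_0$, and define
\begin{gather*}
s_k = \tau_k\Big(e_0 + \sum_{j=k}^{k+m-1}\nu_je_{[j]}\Big), \qquad
y_k = \frac{\sigma_k}{\tau_k}e_0 + \zeta_kb_k, \qquad g_k = g+y_k, \\
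B_k = \frac{e_0e_0^T}{\tau_k} + \sum_{j=k}^{k+m-1}w_jb_jb_j^T .
\end{gather*}
These data obey the BFGS recursion exactly.

\begin{lem} \label{exact}
Each matrix $B_k$ is positive definite, and $B_ks_k=-g$, $-g^Ts_k = \tau_k$ and
$s_k^Ty_k = \sigma_k$. Furthermore, the update formula (\ref{update}) holds.
\end{lem}

\begin{proof}
The vectors $e_0,b_k,\ldots,b_{k+m-1}$ form a basis, and all but the first are orthogonal
to $s_k$. The first four claims follow. The update formula amounts to
\[
w_kb_kb_k^T + \frac{y_ky_k^T}{\sigma_k}
~=~ \frac{e_0e_0^T}{\tau_{k+1}} + w_{k+m}b_{k+m}b_{k+m}^T .
\]
Substitute $b_{k+m} = b_k + \delta_ke_0$ and expand. The coefficients of $b_kb_k^T$ agree
by the definition of $\zeta_k$, those of $b_ke_0^T + e_0b_k^T$ by the definition of
$\delta_k$, and those of $e_0e_0^T$ by (\ref{root}).
\end{proof}

To fit a convex function to the run, we use the affine functions
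$\ell_k(z) = g_k^Tz - \sigma_k/2$. Let $U$ denote the closed unit ball.

\begin{lem} \label{cuts}
If $\tau_0$ is large, then for all $k \ge 0$ we have $\|g_k\| \le 2\sigma_k/\rho_k$, and
\[
\ell_k \ge \frac{\sigma_k}{3} ~\mbox{ on } s_k+U, \qquad
\ell_k \le -\frac{\sigma_k}{3} ~\mbox{ on $U$ and on $s_j+U$ for all $j \ne k$.}
\]
\end{lem}

\begin{proof}
Since $g_k = (\sigma_k/\tau_k - 1)e_0 + \zeta_kb_k$, the norm bound follows from
(\ref{sizes}). Hence $\ell_k$ varies by only $o(1)\sigma_k$ over any unit ball, and it
suffices to examine the centers. We have $\ell_k(0) = -\sigma_k/2$ and
$\ell_k(s_k) = \sigma_k/2 - \tau_k$, as required. For $j \ne k$,
\[
g_k^Ts_j ~=~ \tau_j\Big(\frac{\sigma_k}{\tau_k} - 1 + \zeta_k(\nu_l-\nu_k)\Big),
\]
where $l$ is the least integer with $l \ge j$ and $[l]=[k]$. If $j<k$, we use
$\nu_l \le \nu_j$ to obtain
\[
g_k^Ts_j ~\le~ \sigma_k\Big(\frac{\tau_j}{\tau_k} + (1+o(1))\frac{\rho_j}{\rho_k}\Big)
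~=~ o(1)\sigma_k .
\]
If $j>k$, then $l \ge k+m$, so $\nu_l-\nu_k \le -\delta_k$, and (\ref{root}) gives
$g_k^Ts_j \le \tau_j(\tau_k/\tau_{k+1} - 1) < 0$.
\end{proof}

\begin{thm} \label{failure}
Suppose $n \ge 2$, $q>1$ and $2 \le p<\infty$, and that $P$ has a real root larger than
$1$. Then there is a ${\mathcal C}^\infty$-smooth function $f \colon \Rn \to \R$, with
everywhere positive-definite Hessian and with growth at least $q$ and at most $p$, such
that $\nabla f(0) \ne 0$ and Algorithm \ref{updating}, started with $x=0$ and $H=I$,
never stops. If $q \ge 2$, then $f$ can be chosen strongly convex.
\end{thm}

\begin{proof}
The even function
\[
h(z) = \frac{(1+\|z\|^2)^{q/2}}{4 \cdot 3^q}
\]
has a positive-definite Hessian, uniformly so if $q \ge 2$. Define
\[
f_*(z) = g^Tz + h(z), \qquad f_k(z) = \ell_k(z) + h(z-s_k), \qquad
F = \sup\{f_*,f_0,f_1,\ldots\}.
\]
We take $\tau_0$ large throughout. Since $\|s_k\| = (1+o(1))\tau_k \le 2\tau_k$, we have
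\begin{equation} \label{h}
h(z-s_k) ~\le~ \frac14\Big(\frac{1+\|z\|+2\tau_k}{3}\Big)^q
~\le~ \frac{(1+\|z\|)^q + \sigma_k}{4}.
\end{equation}

We first check the growth of $F$. By Lemma \ref{cuts}, if $\|z\| \le \rho_k/16$ then
$g_k^Tz \le \sigma_k/8$, and otherwise
$g_k^Tz \le 2\rho_k^{p-1}\|z\| \le 2 \cdot 16^{p-1}\|z\|^p$. With (\ref{h}), this shows
\[
f_k(z) ~\le~ C(1+\|z\|^p) - \frac{\sigma_k}{8} \quad \mbox{for all $z$ and $k$.}
\]
Thus $F$ is finite, with growth at most $p$, and it has growth at least $q$ because
$F \ge f_*$. On any ball only finitely many pieces matter, so $F$ is strongly convex on
every ball. If $q \ge 2$, it is strongly convex on $\Rn$.

Next we identify the active pieces. On $s_j+U$ we have
$(1+\|z\|)^q = (1+o(1))\sigma_j$ and $g^Tz<0$. By Lemma \ref{cuts} and (\ref{h}), the
functions $f_*$ and $f_k$ (for $k \ne j$) are at most $(1+o(1))\sigma_j/4$ there, whereas
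$f_j \ge \sigma_j/3$. Hence $F=f_j$ on $s_j+U$. On $U$ we have
$f_k \le 2^q/4 - \sigma_k/12 < -1 \le f_*$ for all $k$, so $F=f_*$ there.

Now let $f$ be the convolution $F*\eta$, where $\eta$ is an even
${\mathcal C}^\infty$-smooth probability density supported in $\frac12U$. Then $f$ is
${\mathcal C}^\infty$-smooth, and it inherits from $F$ both the growth bounds and the
local or global strong convexity. Near $s_k$ we have
$f(z) = \ell_k(z) + (h*\eta)(z-s_k)$, and near zero we have $f(z) = g^Tz + (h*\eta)(z)$.
The gradient of the even function $h*\eta$ vanishes at zero, so
\[
\nabla f(0) = g, \qquad \nabla f(s_k) = g_k, \qquad
f(s_k) \ge \frac{\sigma_k}{3} > \frac14 \ge f(0).
\]
By Lemma \ref{exact} and induction, Algorithm \ref{updating} started from $H=B_0^{-1}$
generates the steps $s_k$ and rejects them all. The algorithm is invariant under linear
changes of variable, so replacing $f$ by $z \mapsto f(B_0^{-1/2}z)$ makes the initial
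matrix the identity.
\end{proof}

For example, $n=5$, $q=2$ and $p=520/17$ give the root $r=3/2$, and hence a strongly
convex function on $\R^5$ for which $\|s_{k+1}\|$ is of order $\|s_k\|^{3/2}$.

Only the case $q=1$ remains. The function (\ref{trinomial}) then vanishes at $r=1$, with
derivative $1-m\theta$. If $m\theta \le 1$, it is positive for all $r>1$, because
$1-r^{-m} < m(r-1)$, and Theorem \ref{convex} guarantees termination. If $m\theta>1$, it
is negative at some $r>1$, and remains so when we increase $q$ slightly. Thus $P$ has a
root larger than $1$, both for $q=1$ and for some $q>1$, and Theorem \ref{failure}
applies. Combining all the cases, we reach our main result.

\begin{thm} \label{main}
For $n \ge 2$, $q \ge 1$ and $2 \le p<\infty$, the following properties are equivalent.
\begin{itemize}
\item BFGS updating terminates at every noncritical point of every
${\mathcal C}^2$-smooth convex function on $\Rn$ with growth at least $q$ and at most $p$.
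\item The trinomial $r^n - (2-2q/p)r^{n-1} + q(1-2/p)$ has no real root larger than $1$.
\end{itemize}
Moreover, termination fails for some ${\mathcal C}^\infty$-smooth strictly convex
function with bounded level sets and growth at most $p$ exactly when $n \ge 3$ and
$p>2(n-1)/(n-2)$. It fails for some such function that is also strongly convex exactly
when $n \ge 5$ and $p \ge p_n$.
\end{thm}

\section{Quadratic growth and the linesearch-free method}
We end by letting the point $x$ move, as in \cite{guo-lewis}.

\begin{alg}[Linesearch-free BFGS] \label{free}
\mbox{}
\begin{algorithmic}
\STATE Choose $x \in \Rn$ and $H \in \Sn_{++}$;
\WHILE{$\nabla f(x) \ne 0$}
\STATE $g = \nabla f(x)$; $s=-Hg$; $y = \nabla f(x+s)-g$;
\STATE $V = I - \frac{sy^T}{s^Ty}$; $H = VHV^T + \frac{ss^T}{s^Ty}$;
\IF{$f(x+s)<f(x)$}
\STATE $x = x+s$;
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{alg}

By Theorem \ref{failure}, smoothness and strong convexity do not make this method
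converge. Adding quadratic growth does. Suppose $f$ is ${\mathcal C}^2$-smooth, is
strongly convex with modulus $\mu>0$, and has growth at most $2$. Treating
$\|z\| \le 1$ and $\|z\|>1$ separately, we find a constant $L \ge \mu$ such that
\begin{equation} \label{upper}
f(x+z) ~\le~ f(x) + \nabla f(x)^Tz + \frac L2\|z\|^2
\end{equation}
for all $z \in \Rn$ and all $x$ in the compact initial level set. Let $\kappa = L/\mu$ and
$\gamma = \log(8\kappa) > 2$. We use the potential of Byrd and Nocedal
\cite{byrd-nocedal},
\[
\psi(B) = \tr B - \log\det B - n ~\ge~ 0.
\]
As before we write $B=H^{-1}$, $\tau=-g^Ts$ and $\sigma=s^Ty$. Now
$\sigma \ge \mu\|s\|^2>0$, and (\ref{update}) holds with $g$ the current gradient. Denote
by $x_k$ the point after $k$ iterations, rejections included.

\begin{thm} \label{global}
Under these assumptions, from any initial point and matrix, Algorithm \ref{free}
satisfies
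\[
f(x_k) - \min f ~\le~ \big(f(x_0)-\min f\big)
\exp\Big(-\frac{k - 6\kappa\,\psi(\frac{1}{2L}B_0)}{24\kappa^2\gamma^2}\Big).
\]
If furthermore $\nabla^2f$ is Lipschitz near the minimizer, then only finitely many steps
are rejected, and the iterates either reach the minimizer or converge to it
Q-superlinearly.
\end{thm}

\begin{proof}
Consider one iteration, and let $\Delta = f(x)-f(x+s)$ and $X = \|g\|^2/(2L\tau)$. Strong
convexity gives $\tau-\Delta \ge \mu\|s\|^2/2 \ge \mu\tau^2/(2\|g\|^2)$, so
$1-\Delta/\tau \ge 1/(4\kappa X)$. Combining (\ref{upper}) at $z=y/L$ with the gradient
inequality at $x+s$ gives $\|y\|^2/(2L) \le \sigma-(\tau-\Delta)$. Hence
\begin{equation} \label{y}
\frac{\|y\|^2}{2L\sigma} ~\le~ 1-\frac{\tau-\Delta}{\sigma}
~\le~ \log\frac{\sigma}{\tau-\Delta}.
\end{equation}
By (\ref{update}), the change in $\psi(\frac{1}{2L}B)$ is therefore at most
\begin{equation} \label{change}
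-X - \log\Big(1-\frac\Delta\tau\Big) ~\le~ \log(4\kappa X) - X ~\le~ \gamma-1.
\end{equation}

Call the iteration {\em productive} if $\Delta \ge (f(x)-\min f)/(4\kappa\gamma)$. We claim
that every other iteration lowers the potential by at least $1/(6\kappa)$. The middle
expression in (\ref{change}) increases for $X \le 1$ and decreases for $X \ge 1$. It is
thus at most $-1/(4\kappa)$ if $X \le 1/(4\kappa)$, and at most
$\log\gamma-\gamma \le -1$ if $X \ge 2\gamma$. Between these values, the inequality
$f(x)-\min f \le \|g\|^2/(2\mu) = \kappa X\tau$ shows that an unproductive iteration has
$\Delta/\tau \le X/(4\gamma) \le \frac12$. The first expression in (\ref{change}) is then
at most $-X+X/(2\gamma) \le -3/(16\kappa)$. This proves the claim.

If $i$ of the first $k$ iterations are productive, we deduce
\[
0 ~\le~ \psi\Big(\frac{B_0}{2L}\Big) + (\gamma-1)i - \frac{k-i}{6\kappa}
~\le~ \psi\Big(\frac{B_0}{2L}\Big) + \gamma i - \frac{k}{6\kappa}.
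\]
The gap $f(x)-\min f$ never increases, and each productive iteration multiplies it by at
most $\exp(-1/(4\kappa\gamma))$. The stated rate follows.

For the second part, consider an infinite run. Change variables so that the Hessian at the
minimizer $\bar x$ is $I$, adjusting $\mu$ and $L$ accordingly. The distances
$\epsilon_k = \|x_k-\bar x\|$ are summable, by the first part. Call a step {\em long} if
$\mu\|s\| \ge e^{2L+1}\|g\|$. For such a step, $\sigma/\tau \ge e^{2L+1}$, while
$\|y\|^2/\sigma \le 2L$ by (\ref{y}), so $\psi(B)$ falls by at least $1$.

For the other steps we follow \cite{byrd-nocedal}. These satisfy $\|s\| = O(\epsilon_k)$,
so $\|y-s\| = O(\epsilon_k)\|s\|$ for large $k$. With $u = \tau/\|s\|^2$ and
$v = \|g\|^2/\tau$, the change in $\psi(B)$ is
\[
-(v-u) - (u-1-\log u) + O(\epsilon_k).
\]
Both bracketed terms are nonnegative, the first by the Cauchy--Schwarz inequality. Since
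$\psi \ge 0$, only finitely many steps are long, and $u,v \to 1$. Hence
$\|g\|^2/\|s\|^2 = uv \to 1$ and $\|g+s\|^2/\|s\|^2 = uv-2u+1 \to 0$, so
\[
\nabla f(x+s) ~=~ (g+s)+(y-s) ~=~ o(\|g\|).
\]
It follows that $\|x+s-\bar x\| = o(\|x-\bar x\|)$. In particular, every step is eventually
accepted.
\end{proof}

\noindent
The dependence on $\kappa$ is worse than the bounds known with a line search \cite{jin}.
On the other hand, the method has no parameters, and each iteration uses just one function
value and one gradient.

\section{Conclusion}
Dropping the line search exposes BFGS to the behavior of the objective far outside the
level set. At a point of differentiability, BFGS updating can fail only through unbounded
trial steps. For smooth convex functions, whether that can happen is decided exactly by the
dimension and two growth exponents.

Our counterexamples are tuned to a single initial matrix, and we do not know whether
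failure can persist on an open set of initial matrices, or occur for a convex polynomial.
We also leave open whether Corollary \ref{strong} holds at every point of
differentiability, and whether the full linesearch-free method converges for growth between
quadratic and critical, where we have shown only that it keeps finding descent.

\end{document}
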